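# A Short Proof that Non-Convex Losses Create Multiple Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-convex losses make linear classifiers more tolerant of label noise, but their empirical risk may have several local minima. The paper *t-Logistic Regression* states a general theorem to this effect and argues by estimating gradients on an explicit dataset. This paper gives a proof with no estimates. Many copies of a very small example act on the risk like a linear function, and two uses of this observation give the risk the shape of a W. The proof needs weaker hypotheses than the original one. It also shows that the second minimum is attained, which the original argument does not.

## 1. INTRODUCTION

In binary classification, a linear model $\theta$ is commonly fitted to examples $(x_1,y_1),\dots,(x_m,y_m)$, with $y_i\in\{+1,-1\}$, by choosing a loss $l$ and minimizing

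$$R_{\rm emp}(\theta)=\frac1m\sum_{i=1}^m l\big(y_i\langle x_i,\theta\rangle\big).$$

A convex loss makes this problem easy to solve, but it leaves the solution sensitive to label noise (Long and Servedio, 2010). Ding and Vishwanathan (2010) therefore proposed the non-convex $t$-logistic loss, and observed that its solutions depend little on the initialization. Theorem 4.7 of the longer paper *t-Logistic Regression*, cited below as (TLR), says that this cannot happen on all datasets: under mild conditions, every non-convex loss has an empirical risk with two local minima.

In this paper, we give a simpler proof of that theorem. Our main idea is to follow only a few strict inequalities between values of the risk. Such inequalities survive approximation, so the dataset never has to be tuned.

Section 2 reviews the theorem and related work. Section 3 states our version and compares the two arguments, and Section 4 concludes. The whole proof is in Appendices A and B. Appendix C checks some examples and is not used in the proof.

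## 2. BACKGROUND

In this section, we first fix the setting and recall the theorem. We then review the earlier ideas on which we draw.

### 2.1 Losses and Risks

As in (TLR), the features are one-dimensional. The examples $(x,y)$ and $(yx,+1)$ incur the same loss, so we take all labels to be $+1$. We also drop the factor $1/m$, which does not affect local minima, and call any function

$$R(\theta)=\sum_{i=1}^m l(x_i\theta),\qquad m\ge 1,\quad x_i\in\mathbb R,$$

a *risk*. In particular, $l$ is itself a risk.

Throughout, a *loss* is a function $l:\mathbb R\to\mathbb R$ that is continuous and bounded below. Every risk inherits these two properties. Both are also assumed in (TLR), in Section 4.2.1 and Appendix E respectively, and the theorem is false if either is simply dropped (see our Appendix C).

**Theorem 2.1 (Theorem 4.7 in (TLR))** *Let the loss $l$ be smooth at $0$, with $l'(0)<0$. Suppose that $l'(u_1)$ and $l'(u_2)$ are both at least $l'(0)+\epsilon$, for some $u_1<0<u_2$ and $\epsilon>0$. Then some risk has at least two local minima.*

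A constant risk would satisfy this conclusion for a trivial reason. To exclude such cases, we call two local minima $p<q$ *separated* if $R(c)>\max\{R(p),R(q)\}$ for some $c\in(p,q)$.

### 2.2 Local Minima and Linear Perturbations

The closest earlier work is the argument in Appendix E of (TLR), the only one we know for Theorem 2.1. It balances one outlier against many identical examples of much smaller size. Lemma 3.2 below is a limiting form of that device.

Earlier, Auer et al. (1996) showed that a single neuron with the logistic transfer function and the square loss can have exponentially many local minima in the dimension. In contrast, Mei et al. (2018) show that some non-convex risks are well behaved on large samples from suitable distributions.

We also use an idea from convex analysis that goes back to Crouzeix (1977): a function is convex if all its linear perturbations are quasi-convex (see also Khanh and Lassonde, 2015). The argument is to subtract a chord, and we repeat it at the start of Appendix B.

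## 3. MULTIPLE LOCAL MINIMA

In this section, we state the theorem and the one lemma behind it. We then compare the proof with the original.

### 3.1 Tilting the Risk

**Theorem 3.1** *Let $l$ be a non-convex loss such that $l'(0)$ exists and is non-zero. Then some risk has two separated local minima in $\mathbb R$.*

Theorem 2.1 is a special case, because $u_1<0$ and $l'(u_1)>l'(0)$ already rule out convexity. The point $u_2$ is not needed.

The proof rests on the following lemma, which allows us to add a linear function to a risk.

**Lemma 3.2 (Tilting)** *Suppose that $l'(0)$ exists and is non-zero. Let $f(\theta)=R(\theta)+s\theta$, where $R$ is a risk and $s\in\mathbb R$. If $f$ satisfies finitely many inequalities of the form $f(p)<f(q)$, then some risk satisfies the same inequalities.*

Intuitively, a first tilt turns the non-convexity of $l$ into a hill and raises a wall on one side of it. The lemma replaces the tilted function by a true risk, which is again bounded below. A slight tilt in the opposite direction therefore raises a wall on the other side. Each of the two valleys then contains a local minimum. The lemma and the theorem are proved in Appendices A and B.

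### 3.2 Comparison with the Original Argument

The argument in (TLR) chooses a neighborhood on which $l'$ is within $\epsilon/2$ of $l'(0)$. From it, the argument computes the size of the outlier and the number of clean examples, and then estimates the gradient of the risk at three points. All of this is replaced here by the definition of $l'(0)$.

Those estimates yield one local minimum and, further along, a point at which the risk is decreasing. The second minimum is then inferred from the lower bound on the risk. However, the risk may keep decreasing forever. In fact, the sigmoid loss satisfies the hypotheses of Theorem 2.1, and yet no dataset with only two distinct examples gives it two separated local minima (see Appendix C). The dataset in (TLR) is of this kind.

Our first tilt already gives one valley and a descent beyond the hill, and the second tilt closes the gap. The resulting dataset has at most three distinct examples, which is optimal in view of the sigmoid loss.

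## 4. CONCLUSION AND DISCUSSIONS

We have derived the multiple local minima theorem from two applications of one limit. Since a convex loss has only convex risks, the result is a characterization: a loss with $l'(0)\neq0$ has a risk with two separated local minima if and only if it is non-convex. This covers the $t$-logistic loss for every $t>1$ (see Appendix C).

The extension to $k$ dimensions follows by the product construction of Auer et al. (1996). Let $R$ have local minima $p\ne q$, and place one copy of its dataset on each coordinate axis. The new risk is $R(\theta_1)+\dots+R(\theta_k)$, and all $2^k$ points of $\{p,q\}^k$ are local minima.

## References

P. Auer, M. Herbster, and M. K. Warmuth. Exponentially many local minima for single neurons. In *Advances in Neural Information Processing Systems 8*, pages 316–322, 1996.

J.-P. Crouzeix. *Contributions à l'étude des fonctions quasi-convexes*. Thèse d'État, Université de Clermont-Ferrand II, 1977.

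N. Ding and S. V. N. Vishwanathan. $t$-logistic regression. In *Advances in Neural Information Processing Systems 23*, pages 514–522, 2010.

P. D. Khanh and M. Lassonde. Linear perturbations of quasiconvex functions and convexity. arXiv:1502.03897, 2015.

P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78(3):287–304, 2010.

S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46(6A):2747–2774, 2018.

(TLR) *t-Logistic Regression*. Manuscript on binary and multiclass classification, extending Ding and Vishwanathan (2010).

## Appendix A. Proof of Lemma 3.2

**Proof** Put $x=s/l'(0)$ and add $n$ copies of the example $x/n$ to the dataset of $R$. This gives the risk $R_n(\theta)=R(\theta)+n\,l(x\theta/n)$. By the definition of $l'(0)$, for every $\theta$,

$$R_n(\theta)-n\,l(0)\;\longrightarrow\;R(\theta)+l'(0)\,x\theta=f(\theta)\qquad(n\to\infty).$$

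Hence $f(p)<f(q)$ implies $R_n(p)<R_n(q)$ for all large $n$, and one $n$ serves for finitely many inequalities. ∎

## Appendix B. Proof of Theorem 3.1

**Proof** Since $l$ is not convex, there are $b<c<d$ such that $(c,l(c))$ lies strictly above the chord of $l$ over $[b,d]$. If this chord has slope $-s$, then $f(\theta)=l(\theta)+s\theta$ satisfies $f(b)<f(c)>f(d)$. A small change in $s$ preserves these inequalities, so we may take $s\ne0$. By the symmetry $\theta\mapsto-\theta$, we may take $s>0$.

As $l$ is bounded below, $f(e)>f(d)$ for some $e>d$. Lemma 3.2 gives a risk $R$ with

$$R(b)<R(c)>R(d)<R(e).$$

For small $\delta>0$, the function $g(\theta)=R(\theta)-\delta\theta$ satisfies the same three inequalities. As $R$ is bounded below, $g(a)>g(b)$ for some $a<b$. Lemma 3.2 now gives a risk $W$ with

$$W(a)>W(b)<W(c)>W(d)<W(e).$$

On each of $[a,c]$ and $[c,e]$, the continuous function $W$ therefore attains its minimum at an interior point, with a value below $W(c)$. These two points are separated local minima. ∎

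## Appendix C. Verification in Sections 2–4

In this section, we check the claims made about particular functions. Note that a differentiable risk with two separated local minima has at least three critical points, since a maximum lies between them.

**No Lower Bound** The function $l(u)=u^3-u$ meets the derivative conditions of Theorem 2.1 with $u_1=-1$ and $u_2=1$. Each risk is a polynomial of degree at most three, so it is constant or has at most two critical points.

**No Continuity** Let $Z$ be the set of zeros of $\cos(u+1)$. Put $l(u)=|\cos(u+1)|$ off $Z$ and $l=1$ on $Z$. The derivative conditions hold, because $l'(0)=-\sin 1$ and $l'(-1)=l'(\pi-1)=0$. Consider a non-constant risk $R$ and any $\theta$. If no $x_i\theta$ lies in $Z$, then $R''(\theta)=-\sum_i x_i^2\,l(x_i\theta)<0$. Otherwise, $R(\theta)\ge1+\lim_{\theta'\to\theta}R(\theta')$. In neither case is $\theta$ a local minimum.

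**Sigmoid Loss** Here $l(u)=2/(1+e^u)=1-\tanh(u/2)$, so $l'(u)>l'(0)=-1/2$ for all $u\neq0$. A risk with at most two distinct examples is monotone unless they are $2\alpha$ and $-2\beta$, with $\alpha,\beta>0$ and $\alpha\ne\beta$. If their multiplicities are $n_1$ and $n_2$, then the critical points solve

$$\frac{\cosh\beta\theta}{\cosh\alpha\theta}=\sqrt{\frac{n_2\beta}{n_1\alpha}}.$$

The left side is even. It is strictly monotone for $\theta>0$, where its logarithmic derivative $\beta\tanh\beta\theta-\alpha\tanh\alpha\theta$ has the sign of $\beta-\alpha$. Hence there are at most two critical points.

**$t$-Logistic Loss** For $t>1$, let $\log_t r=(r^{1-t}-1)/(1-t)$. The loss is $l(u)=-\log r$, where $r\in(0,1)$ is determined by $u=\log_t r-\log_t(1-r)$. This relation is a smooth bijection from $(0,1)$ onto $\mathbb R$, with derivative $r^{-t}+(1-r)^{-t}>0$. Thus $l$ is smooth and positive, and

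$$l'(u)=-\frac{1}{r^{1-t}+r(1-r)^{-t}}<0.$$

As $u\to-\infty$, we have $r\to0$ and $l'(u)\to0>l'(0)$. Therefore $l$ is non-convex, and Theorem 3.1 applies.
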